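# A Uniform Length Bound for the Reweighted ℓ₁ Minimization Algorithm and Its Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteratively reweighted $\ell_1$ algorithm (IRL1) for $\ell_2$-$\ell_p$ minimization, $0<p<1$, with a fixed smoothing parameter and exactly solved subproblems. We prove that the square roots of the successive decreases of the objective sum to at most $C$ times the square root of its initial value. The constant $C$ depends only on $p$, the number $n$ of variables and a bound $s\le n$ on the support size of the iterates. No assumption is made on the matrix. Consequently every sequence converges to a stationary point, and at most $O(1/\delta)$ iterates have a scaled stationarity residual above $\delta$ times the initial value, uniformly in the data and in the penalty and smoothing parameters. For rational $p$ and large $s$, the best constant $C$ is $\exp\Theta(s\log(en/s))$. For irrational $p$ the same lower bound holds, and our upper bound is larger by a factor $\exp O(s^2)$.

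**Keywords.** $\ell_p$ minimization, reweighted $\ell_1$ algorithm, global convergence, finite length, iteration complexity.

**AMS subject classification.** 90C26, 90C60, 65K05, 14P10

## 1 Introduction

Reweighted $\ell_1$ minimization, popularized by Candès, Wakin and Boyd [5], is a standard way to compute sparse solutions of
$$\min_{x\in R^n}\ \|Ax-b\|^2+\lambda\|x\|_p^p,\qquad 0<p<1, \tag{1.1}$$
with $A\in R^{m\times n}$, $b\in R^m$ and $\lambda>0$. One fixes $\varepsilon>0$ and passes to the approximation
$$\min_{x\in R^n}\ f(x,\varepsilon):=\|Ax-b\|^2+\lambda\sum_{i=1}^n(|x_i|+\varepsilon)^p. \tag{1.2}$$
The IRL1 is the iteration
$$x^{k+1}\in\arg\min_{x\in R^n}\ \|Ax-b\|^2+\lambda\sum_{i=1}^n w_i^k|x_i|,\qquad w_i^k=p(|x_i^k|+\varepsilon)^{p-1}. \tag{1.3}$$
If (1.3) has several minimizers, any of them may be chosen.

Chen and Zhou [6, Theorem 2.1] stated that every such sequence converges to a stationary point of (1.2). They also gave conditions under which the limit is optimal along coordinate half-lines. Their argument infers convergence from the vanishing of successive differences, which is not sufficient. The published version [7] asserts boundedness and the stationarity of accumulation points. Results on accumulation points for related schemes appear in [15, 18].

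Later work obtains convergence of the whole sequence from the Kurdyka–Łojasiewicz inequality [14]. This has been done for general descent and majorization methods [2, 4] and for reweighted methods [17, 19]. It gives finite length and asymptotic rates, with constants that depend on the instance and are not quantified. The same dependence occurs in Josz's length bound for the gradient method [11].

Bounds with explicit constants come from summing the decreases of the objective, which gives $O(\delta^{-2})$ iterations for a residual $\delta$. The IRL1 is a difference-of-convex algorithm, and for that class the exponent $2$ cannot be improved [1, 10].

In this paper we prove a convergence theorem whose constant does not depend on the instance. Put
$$F(x)=f(x,\varepsilon)-\lambda n\varepsilon^p\ge0,\qquad \Delta_k=f(x^k,\varepsilon)-f(x^{k+1},\varepsilon).$$
Suppose that $x^1,x^2,\dots$ have at most $s$ nonzero entries each; the choice $s=n$ is always allowed. Theorem 2.1 shows that
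$$\sum_{k=0}^\infty\sqrt{\Delta_k}\ \le\ C_p(n,s)\sqrt{F(x^0)}, \tag{1.4}$$
where, for a number $c_p$ depending only on $p$,
$$C_p(n,s)=\begin{cases}(c_p\,n/s)^s,& p\text{ rational},\\ c_p^{\,s^2}(n/s)^s,& p\text{ irrational}.\end{cases} \tag{1.5}$$
For the usual start $x^0=0$, the right side of (1.4) is $C_p(n,s)\|b\|$, whatever $A$, $\lambda$ and $\varepsilon$ are. Inequality (1.4) bounds the length of the sequence. It also improves $O(\delta^{-2})$ to $O(\delta^{-1})$, uniformly over all instances with given $n$ and $p$ (Theorem 2.2). Theorem 2.3 treats smoothing parameters that decrease to zero sufficiently fast.

Our second contribution is that the growth of the constant is unavoidable. For every $p$ and all large $s$, any constant valid in (1.4) is at least $\exp\Omega(s\log(en/s))$ (Corollary 3.1). This matches (1.5) for rational $p$, up to a constant factor in the exponent.

The work closest to ours in method is that of D'Acunto and Kurdyka [8]. They bound the length of continuous gradient trajectories, uniformly in definable families, by the length of a valley line, or talweg. Lemma 2.5 adapts their idea to finite sets of approximately critical points. The difficulty for (1.3) is that the iterates jump between orthants, and neither $A$ nor the weights are uniformly bounded. Lemma 2.3 overcomes this by selecting columns of maximal volume, a device from numerical linear algebra [9, 16]. The lower bound is in the spirit of the Klee–Minty example [13], although the construction is different.

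We use two classical counting results. A solution of a square system is called nondegenerate if the Jacobian is nonsingular there.

**Lemma 1.1.** *Consider $N$ equations in $\xi\in R^N$.*

*(1) (Bézout; see [3].) If they are polynomial of degrees $m_1,\dots,m_N$, there are at most $\prod_i m_i$ nondegenerate solutions.*

*(2) (Khovanskii [12].) If they are polynomial of degrees $m_1,\dots,m_N$ in $\xi$ and in $k$ fixed exponentials of real linear forms in $\xi$, there are at most $2^{k(k-1)/2}(1+\sum_i m_i)^k\prod_i m_i$ nondegenerate solutions.*

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries of $x$, and $a_i$ for column $i$ of $A$. We set $\gamma=p(1-p)/2\le1/8$. A point $x$ is stationary for (1.2) if $0$ belongs to the Clarke subdifferential
$$\partial f(x,\varepsilon)=2A^T(Ax-b)+\lambda\big(p(|x_i|+\varepsilon)^{p-1}\partial|x_i|\big)_{1\le i\le n}.$$
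The letter $c$ denotes constants that depend only on $p$.

## 2 Convergence analysis

Dividing $A$ and $b$ by $\sqrt\lambda$ divides $f$ by $\lambda$ and leaves the iterates unchanged. We therefore take $\lambda=1$ in the lemmas and proofs of this section.

**Lemma 2.1.** *For $t>0$ let $\psi(t)=1-p+pt-t^p$. Then $\psi(t)\ge0$ and*
$$|t-1|\le \psi(t)/\gamma+\sqrt{\psi(t)/\gamma}.$$

**Proof** We have $\psi(1)=\psi'(1)=0$ and $\psi''(t)=2\gamma t^{p-2}$. Hence $\psi\ge0$, and $\psi(t)\ge\gamma(t-1)^2$ for $t\le1$.

The inequality $\psi(t)\ge0$ can be written as $t^{p-1}\le p+(1-p)/t$. Thus $\psi'(t)\ge2\gamma(t-1)/t$, and integration gives $\psi(t)\ge\gamma(t-1)^2/t$ for $t\ge1$.

In both cases $(t-1)^2\le(\psi(t)/\gamma)(1+|t-1|)$, which implies the claim. □

Consider one step of (1.3), from $x$ to $x^+$, with decrease $\Delta$. Write
$$y_i=|x_i|+\varepsilon,\quad v_i=|x_i^+|+\varepsilon,\quad t_i=v_i/y_i,\quad z_i=y_i^{p/2},\quad w_i=py_i^{p-1},$$
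$$r=Ax^+-b,\qquad B_i=y_i^p+w_i(v_i-y_i)-v_i^p=z_i^2\psi(t_i).$$
The optimality of $x^+$ means that
$$2a_i^Tr+w_i\sigma_i=0\quad\text{for some }\sigma_i\in\partial|x_i^+|,\qquad i=1,\dots,n. \tag{2.1}$$
Lemma 2.1 gives
$$z_i^2|t_i-1|\le B_i/\gamma+z_i\sqrt{B_i/\gamma}. \tag{2.2}$$

The next lemma rests on the descent computation of [6, Lemma 2.2].

**Lemma 2.2.** *We have $\Delta\ge\|A(x^+-x)\|^2+\sum_iB_i$. If $y_i,v_i\le Y$ for all $i$, then*
$$\|x^+-x\|\le2\gamma^{-1/2}Y^{1-p/2}\sqrt\Delta. \tag{2.3}$$

**Proof** Expanding the square and using (2.1), we get
$$\Delta=\|A(x^+-x)\|^2+\sum_iB_i+\sum_iw_i(|x_i|-\sigma_ix_i).$$
All terms are nonnegative, which proves the first claim.

By Taylor's formula, $B_i\ge\gamma Y^{p-2}(v_i-y_i)^2$. If $x_ix_i^+\ge0$, then $|x_i^+-x_i|=|v_i-y_i|$. Otherwise $|x_i^+-x_i|\le|v_i-y_i|+2|x_i|$, and
$$w_i(|x_i|-\sigma_ix_i)=2w_i|x_i|\ge2pY^{p-2}x_i^2\ge\gamma Y^{p-2}(2x_i)^2.$$
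The triangle inequality gives (2.3). □

When a tiny coordinate grows by a large factor, its weight changes sharply although $\Delta$ may be small. We cannot then treat $x^+$ as an approximately critical point with a uniform constant. Instead we associate with each step an approximately critical point of one of finitely many auxiliary functions.

Choose disjoint sets $L,I\subset\{1,\dots,n\}$ with $|L|+|I|\le s$, and signs $\sigma_i=\pm1$ for $i\in L$. Let $\Pi$ be the orthogonal projection onto $\{a_i:i\in I\}^\perp$. For $(z,u)\in(0,\infty)^L\times R^L$ define
$$g(z,u)=\Big\|\Pi\Big(\sum_{i\in L}\sigma_i\big(z_i^{2/p}+z_i^{2/p-1}u_i-\varepsilon\big)a_i-b\Big)\Big\|^2+\sum_{i\in L}\big(z_i^2+pz_iu_i-\varepsilon^p\big). \tag{2.4}$$
Let $\mathcal G_\varepsilon$ be the family of these functions. The definition also makes sense for $\varepsilon=0$, and
$$|\mathcal G_\varepsilon|\le\sum_{j\le s}\binom nj3^j\le(3en/s)^s. \tag{2.5}$$

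In the first term of (2.4), the derivative in $z_i$ equals the derivative in $u_i$ multiplied by $2/p+(2/p-1)u_i/z_i$. Therefore
$$\partial_{z_i}g=\Big(\frac2p+\Big(\frac2p-1\Big)\frac{u_i}{z_i}\Big)\partial_{u_i}g-2(1-p)u_i. \tag{2.6}$$

**Lemma 2.3.** *There is $K=cs^3\ge1$ with the following property. Suppose that $\|x^+\|_0\le s$, $d>0$ and $\Delta\le d^2$. Then there are $g\in\mathcal G_\varepsilon$, with index set $L$, and $u\in R^L$ such that, with $z_L=(y_i^{p/2})_{i\in L}$,*
$$\|u\|\le Kd,\qquad\|\nabla g(z_L,u)\|\le Kd,\qquad|g(z_L,u)-F(x^+)|\le Kd^2. \tag{2.7}$$
*If also $\varepsilon^p\le d^2$, then $g$ can be taken in $\mathcal G_0$ instead.*

**Proof** Split the support $S$ of $x^+$ into $L=\{i\in S:z_i\ge d\}$ and $J=S\setminus L$. Since $\sum_i B_i\le d^2$, (2.2) gives
$$z_i|t_i-1|\le cd\quad(i\in L),\qquad z_i^2t_i\le cd^2\quad(i\in J). \tag{2.8}$$
For $i\in J$ it follows that $w_i|x_i^+|\le pz_i^2t_i\le cd^2$ and $v_i^p\le z_i^2(1-p+pt_i)\le cd^2$.

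Let $H$ have the columns $h_i=(\sigma_iy_i/z_i)a_i$ for $i\in L$ and $h_i=(x_i^+/d)a_i$ for $i\in J$. For $\eta\in R^S$ put
$$q(\eta)=\|r+H\eta\|^2-\|r\|^2+p\sum_{i\in L}z_i\eta_i=\|H\eta\|^2+\beta^T\eta.$$
By (2.1), $\beta_i=0$ on $L$ and $|\beta_i|=w_i|x_i^+|/d\le cd$ on $J$. Define $\hat H$, with columns $\hat h_i$, by $\hat H\eta=(H\eta,\eta_L)$.

Among the sets $P=L\cup I$ with $I\subset J$, choose one that maximizes $\det(\hat H_P^T\hat H_P)$. The empty determinant is $1$. The value at $P=L$ is at least $1$, so $G=\hat H_P^T\hat H_P$ is nonsingular. This choice has two consequences.

First, each column of $\hat H_P$ is at distance at least $1$ from the span of the others. For $i\in L$ this is due to the appended rows. For $i\in I$ it holds because deleting $i$ does not increase the determinant. Hence the diagonal entries of $G^{-1}$ are at most $1$, and $\|G^{-1}\|\le s$.

Second, for $j\in J\setminus I$ let $\hat H_P\alpha^j$ be the projection of $\hat h_j$ onto the range of $\hat H_P$. Adding $j$ does not increase the determinant, so $\|\hat h_j-\hat H_P\alpha^j\|\le1$. The appended rows then give $|\alpha_i^j|\le1$ for $i\in L$. Exchanging $i\in I$ for $j$ multiplies the determinant by at least $(\alpha_i^j)^2$, so $|\alpha_i^j|\le1$ for $i\in I$ as well.

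Fix $\eta_j=-d$ for $j\in J\setminus I$, and minimize $q(\eta)+\|\eta_L\|^2=\|\hat H\eta\|^2+\beta^T\eta$ over $\eta_P$. The minimizer satisfies
$$\eta_P=d\sum_j\alpha^j-\tfrac12G^{-1}\beta_P,\qquad \hat H\eta=-d\sum_j(\hat h_j-\hat H_P\alpha^j)-\tfrac12\hat H_PG^{-1}\beta_P.$$
Since $\|\beta\|\le c\sqrt s\,d$ and $\|\hat H_PG^{-1}\|\le\sqrt s$, we obtain
$$\|\eta\|\le cs^{3/2}d,\qquad\|H\eta\|\le csd,\qquad|q(\eta)|\le cs^2d^2. \tag{2.9}$$
With $\hat r=r+H\eta$, the optimality conditions read
$$a_i^T\hat r=0\quad(i\in I),\qquad 2h_i^T\hat r+pz_i=-2\eta_i\quad(i\in L). \tag{2.10}$$

Let $g$ correspond to $(L,I,\sigma_L)$, and set $u_i=z_i(t_i-1)+\eta_i$ for $i\in L$. By (2.8) and (2.9), $\|u\|\le cs^{3/2}d$. At $(z_L,u)$, the vector to which $\Pi$ is applied in (2.4) is
$$\sum_{i\in L}(x_i^+a_i+\eta_ih_i)-b=\hat r-\sum_{i\in I}(d+\eta_i)h_i.$$
By (2.10), its projection is $\hat r$ and $\partial_{u_i}g=-2\eta_i$. Since $z_i\ge d$ on $L$, (2.6) now gives $\|\nabla g\|\le cs^3d$. Also,
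$$g(z_L,u)-F(x^+)=q(\eta)+\sum_{i\in L}B_i-\sum_{i\in J}(v_i^p-\varepsilon^p),$$
which is at most $cs^2d^2$ in absolute value. This proves (2.7).

Suppose finally that $\varepsilon^p\le d^2$. Let $g_0\in\mathcal G_0$ have the same sets and signs, and put $u_i'=u_i-\varepsilon z_i/y_i$. Then $|u_i'-u_i|\le\varepsilon^{p/2}\le d$. The derivatives of $g_0$ in $u$ at $(z_L,u')$ equal those of $g$ at $(z_L,u)$, and
$$g_0(z_L,u')-g(z_L,u)=\sum_{i\in L}(\varepsilon^p-p\varepsilon y_i^{p-1})\in[0,sd^2].$$
Applying (2.6) to $g_0$ completes the proof. □

For $\nu\ge0$ define
$$N_\nu=\begin{cases}15^{2\nu+1}(4p_2)^\nu,& p=p_1/p_2\text{ in lowest terms},\\ 15^{2\nu+1}(30\nu+16)^{3\nu}\,2^{3\nu(3\nu-1)/2},& p\text{ irrational}.\end{cases}$$

**Lemma 2.4.** *Consider $2\nu+1$ equations in $(z,u,\tau)\in(0,\infty)^\nu\times R^\nu\times R$ that are polynomial of degree at most $15$ in $z_i$, $z_i^{-1}$, $z_i^{2/p}$, $u_i$ and $\tau$. They have at most $N_\nu$ nondegenerate solutions.*

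**Proof** For irrational $p$, substitute $z_i=e^{\xi_i}$ and apply Lemma 1.1(2) with $3\nu$ exponentials.

For rational $p$, replace $z_i^{-1}$ and $z_i^{2/p}$ by new unknowns $\bar z_i$ and $y_i$. Add the equations $z_i\bar z_i=1$ and $y_i^{p_1}=z_i^{2p_2}$. At positive points their Jacobian in $(\bar z,y)$ is nonsingular. Hence nondegenerate solutions lift to nondegenerate solutions, and Lemma 1.1(1) applies. □

The functions (2.4) have degree at most $6$ in these quantities, and differentiation raises the degree by at most $1$. So the partial derivatives of $\|\nabla g\|^2$ have degree at most $15$.

**Lemma 2.5.** *Let $g$ be of the form (2.4) with $|L|=\nu$. Let $Q$ be a compact box in its domain with edge lengths in $(0,\ell]$, and let $K\ge1$. Suppose that finitely many points $\zeta_k\in Q$ and numbers $F_k\in R$, $d_k\in(0,\ell]$ satisfy*
$$\|\nabla g(\zeta_k)\|\le Kd_k,\qquad|g(\zeta_k)-F_k|\le Kd_k^2.$$
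*If the intervals $(F_k,F_k+d_k^2)$ are pairwise disjoint, then*
$$\sum_kd_k\le16(\nu+1)\,81^\nu N_\nu^2\,K\ell.$$

**Proof** The box has $9^\nu$ relatively open faces. Put $N=9^\nu N_\nu$. On a given face, a prime denotes the components of a vector in the free coordinates of that face.

Let $\omega=\min_kd_k^2$. By Sard's theorem, we can choose $\xi\in R^{2\nu}$ so that $|\xi^T\zeta|<\omega$ on $Q$ and, on each face of positive dimension, $\xi'$ is a regular value of both maps
$$\zeta\mapsto-\nabla'\|\nabla g\|^2,\qquad(\zeta,\tau)\mapsto\tau\nabla'g-\nabla'\|\nabla g\|^2.$$
Set $\Theta(\zeta)=\|\nabla g(\zeta)\|^2+\xi^T\zeta+\omega$. Then $\Theta>\|\nabla g\|^2$ on $Q$, and $\Theta(\zeta_k)<4K^2d_k^2$. Define
$$\mu(t)=\min\{\sqrt{\Theta(\zeta)}:\zeta\in Q,\ g(\zeta)=t\},$$
with $\mu(t)=\infty$ if there is no such point. This function is lower semicontinuous.

*Step 1: an integral bound for $1/\mu$.* On each face of positive dimension, the equation $\nabla'\Theta=\tau\nabla'g$ defines a smooth one-dimensional manifold $\mathcal C$ in the variables $(\zeta,\tau)$, possibly empty.

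Fix a coordinate of $\zeta$. Almost every real number is a regular value of this coordinate on $\mathcal C$. The points of $\mathcal C$ at such a value are nondegenerate solutions of a system as in Lemma 2.4, once the equations of the face are included. So there are at most $N_\nu$ of them, and the total variation of the coordinate on $\mathcal C$ is at most $N_\nu\ell$.

For almost every $t\in g(Q)$, the number $t$ is a regular value of $g$ on all faces of positive dimension and is not the value at a vertex. By the Lagrange multiplier rule, a point attaining $\mu(t)$ then lifts to one of the curves $\mathcal C$. The one-dimensional area formula gives
$$\int_R\frac{dt}{\mu(t)}\le\sum_{\mathcal C}\int_{\mathcal C}\frac{|dg|}{\sqrt\Theta}\le\sum_{\mathcal C}\int_{\mathcal C}\|d\zeta\|\le2\nu N\ell. \tag{2.11}$$

*Step 2: the location of the values $g(\zeta_k)$.* All critical points of $\Theta$ on a face are nondegenerate. By Lemma 2.4, with the extra equation $\tau=0$, the function $\Theta$ has at most $N$ local minimizers on $Q$. Let $T$ be the set of values of $g$ at these points. Let $\rho(\theta)$ be the Lebesgue measure of $\{t:\mu(t)\le\theta\}$.

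Consider the connected component of $\{\zeta\in Q:\Theta(\zeta)\le4K^2d_k^2\}$ that contains $\zeta_k$. The minimum of $\Theta$ on this compact set is below $4K^2d_k^2$, so it is attained at a local minimizer of $\Theta$ on $Q$. The image of the component under $g$ is therefore an interval containing $g(\zeta_k)$ and a point of $T$. On this interval $\mu\le2Kd_k$. Hence
$$\operatorname{dist}(g(\zeta_k),T)\le\rho(2Kd_k).$$

*Step 3: summation.* If $d_k\le\theta$, the interval $(F_k,F_k+d_k^2)$ lies within distance $\rho(2K\theta)+2K\theta^2$ of $T$. By disjointness,
$$\sum_{k:\,d_k\le\theta}d_k^2\le2N\big(\rho(2K\theta)+2K\theta^2\big).$$
Multiply by $\theta^{-2}$ and integrate over $0<\theta<2\ell$. The left side gives
$$\sum_kd_k^2\Big(\frac1{d_k}-\frac1{2\ell}\Big)\ge\frac12\sum_kd_k.$$
By Tonelli's theorem, $\int_0^\infty\rho(2K\theta)\theta^{-2}d\theta=2K\int dt/\mu(t)$. By (2.11), the right side gives at most $2N(4\nu NK\ell+4K\ell)$. The lemma follows. □

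**Theorem 2.1.** *Let $A$, $b$, $x^0$ be arbitrary, and let $\lambda,\varepsilon>0$. Let $\{x^k\}$ satisfy (1.3), with $\|x^k\|_0\le s$ for all $k\ge1$, where $1\le s\le n$. Then the following hold with $C=C_p(n,s)$ as in (1.5).*

*(1) We have*
$$\sum_{k\ge0}\|A(x^{k+1}-x^k)\|\le\sum_{k\ge0}\sqrt{\Delta_k}\le C\sqrt{F(x^0)}, \tag{2.12}$$
$$\sum_{k\ge0}\|x^{k+1}-x^k\|\le\frac{2C}{\sqrt\gamma}\Big(\varepsilon^p+\frac{F(x^0)}\lambda\Big)^{1/p}. \tag{2.13}$$

*(2) The sequence converges to a stationary point $x^*$ of (1.2).*

*(3) The point $x^*$ minimizes $f(\cdot,\varepsilon)$ on the whole line through $x^*$ in the $i$th coordinate direction, provided that*
$$2\|a_i\|^2\varepsilon^{2-p}\ge\lambda p(1-p)\qquad\text{or}\qquad(1-p)\Big|a_i^T\Big(b-\sum_{j\ne i}a_jx_j^*\Big)\Big|\le\varepsilon\|a_i\|^2.$$

**Proof** (1) Put $F^0=F(x^0)$. By Lemma 2.2, $0\le F(x^k)\le F^0$ for all $k$. Take any finite set of indices $k$ with $\Delta_k>0$, and apply Lemma 2.3 to each of these steps with $d_k=\sqrt{\Delta_k}\le\sqrt{F^0}$. The resulting points satisfy
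$$\varepsilon^{p/2}\le z_i\le\varepsilon^{p/2}+\sqrt{F^0},\qquad|u_i|\le K\sqrt{F^0}.$$
With $F_k=F(x^{k+1})$, the intervals $(F_k,F_k+d_k^2)=(F(x^{k+1}),F(x^k))$ are disjoint.

Group the indices by their function $g$, and apply Lemma 2.5 to each group with $\ell=2K\sqrt{F^0}$. By (2.5),
$$\sum_kd_k\le(3en/s)^s\cdot32(s+1)\,81^sN_s^2K^2\sqrt{F^0}.$$
The coefficient is bounded by (1.5) for a suitable $c_p$. Together with Lemma 2.2, this proves (2.12).

For (2.13), use (2.3) with $Y=(\varepsilon^p+F^0)^{1/p}$, and note that $\sqrt{F^0}\le Y^{p/2}$.

(2) The sequence converges by (2.13). Since $\partial|\cdot|$ has a closed graph, we can pass to the limit in (2.1).

(3) As a function of the $i$th coordinate, $f$ equals, up to a constant,
$$\varphi(t)=\alpha t^2-2\beta t+(|t|+\varepsilon)^p,\qquad\alpha=\|a_i\|^2,\quad\beta=a_i^T\Big(b-\sum_{j\ne i}a_jx_j^*\Big).$$
The point $x_i^*$ is stationary for $\varphi$.

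Under the first condition, $\varphi''\ge0$ away from $0$, and $\varphi'$ jumps upward at $0$. So $\varphi$ is convex on $R$.

Under the second condition, we may assume by symmetry that $\beta\ge0$. Then $\varphi'<0$ on $(-\infty,0)$. For $t>0$, the function $(t+\varepsilon)^{1-p}\varphi'(t)$ has derivative
$$2(t+\varepsilon)^{-p}\big((2-p)\alpha t+\alpha\varepsilon-(1-p)\beta\big)\ge0.$$
Thus $\varphi$ is nonincreasing to the left of any stationary point and nondecreasing to the right of it. □

**Remark 1.** Problem (1.3) always has a minimizer whose support $S$ indexes linearly independent columns. Indeed, take a minimizer $x$ of minimal support, and suppose that $A\eta=0$ for some $\eta\ne0$ supported in $S$. Along $x+t\eta$ the objective is affine, and hence constant, until a coordinate vanishes. This contradicts minimality. If such minimizers are chosen and $A\ne0$, then Theorem 2.1 applies with $s=\operatorname{rank}A$. This covers the case where all subproblems have unique solutions.

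Part (3) sharpens statements (1) and (2) of [6, Theorem 2.1]. It replaces half-lines by lines, and it doubles the threshold in the second condition.

We next bound the number of iterations needed to meet a stopping rule. Define the scaled residual
$$\operatorname{res}(x)=\min_{\xi\in\partial f(x,\varepsilon)}\ \sum_{i=1}^n(|x_i|+\varepsilon)|\xi_i|.$$
It can be computed coordinate by coordinate, and it vanishes exactly at the stationary points.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1,*
$$\sum_{k\ge1}\operatorname{res}(x^k)\le\frac{4C}{1-p}\,f(x^0,\varepsilon).$$
*Hence, for every $\delta>0$, at most $4C/((1-p)\delta)$ indices $k\ge1$ satisfy $\operatorname{res}(x^k)>\delta f(x^0,\varepsilon)$. Moreover, for every $N\ge1$,*
$$\min_{0\le k<N}\Delta_k\le\min\Big\{\frac1N,\frac{C^2}{N^2}\Big\}F(x^0). \tag{2.14}$$

**Proof** By (2.1), the vector with entries $(pv_i^{p-1}-w_i)\sigma_i$ belongs to $\partial f(x^+,\varepsilon)$. Both $\Delta$ and $\sum_iz_i^2$ are at most $f(x^0,\varepsilon)$. Using $|t^p-t|\le|t-1|$, (2.2) and the Cauchy–Schwarz inequality, we get
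$$\operatorname{res}(x^+)\le p\sum_iz_i^2|t_i^p-t_i|\le p\Big(\frac\Delta\gamma+\sqrt{\frac{f(x^0,\varepsilon)\Delta}\gamma}\Big)\le\frac4{1-p}\sqrt{f(x^0,\varepsilon)\Delta}.$$
Now sum over the steps and use (2.12). Inequality (2.14) follows from $\sum_k\Delta_k\le F(x^0)$ and (2.12). □

The method also applies when the smoothing parameter is driven to zero, for example geometrically as in [18, 19].

**Theorem 2.3.** *Let step $k$ of (1.3) use $\varepsilon_k$, where $\varepsilon_0\ge\varepsilon_1\ge\dots>0$ and $\sum_k\varepsilon_k^{p/2}<\infty$. Suppose that $\|x^k\|_0\le s$ for $k\ge1$, and put $\Delta_k=f(x^k,\varepsilon_k)-f(x^{k+1},\varepsilon_k)$. Then, with a constant of the form (1.5),*
$$\sum_{k\ge0}\sqrt{\Delta_k}\le C_p(n,s)\sqrt{f(x^0,\varepsilon_0)}+\sqrt{\lambda n}\sum_{k\ge0}\varepsilon_k^{p/2}.$$
*The sequence has finite length. Its limit $x^*$ is stationary for (1.1), in the sense that $2x_i^*a_i^T(Ax^*-b)+\lambda p|x_i^*|^p=0$ for all $i$.*

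**Proof** The steps with $\Delta_k<n\varepsilon_k^p$ contribute at most the second term.

For each other step, Lemma 2.3 with $d_k=\sqrt{\Delta_k}$ gives a function in the fixed family $\mathcal G_0$. Its value at the associated point is within $(K+1)d_k^2$ of $F_k=f(x^{k+1},\varepsilon_k)$. Since $f$ is increasing in $\varepsilon$, the intervals $(F_k,F_k+d_k^2)$ are disjoint, and all $z_i$ and $d_k$ are at most $\sqrt{f(x^0,\varepsilon_0)}$. We can therefore apply Lemma 2.5 as before, with $K+1$ in place of $K$.

Finite length follows from (2.3) with $Y=f(x^0,\varepsilon_0)^{1/p}$. Stationarity follows by passing to the limit in (2.1) for the indices with $x_i^*\ne0$. □

## 3 Lower bound for the constant

We now construct instances on which the IRL1 takes exponentially many steps, each with a comparatively large decrease. The notation of this section is independent of that in the proofs of Section 2.

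The iterates will count in base $M$. Each digit is stored on a wheel with $4M$ positions, and linear equations couple neighbouring wheels. The weights allow a wheel to advance by one position but make larger moves too expensive.

It suffices to take $\lambda=\varepsilon=1$. Indeed, for general parameters, replacing $x$, $A$, $b$ by $\varepsilon x$, $\sqrt{\lambda\varepsilon^p}A/\varepsilon$, $\sqrt{\lambda\varepsilon^p}\,b$ preserves the iteration and multiplies the objective by $\lambda\varepsilon^p$.

Let $\phi(t)=(1+t)^p-1$. For nonnegative vectors put
$$\Phi(X)=\sum_i\phi(X_i),\qquad D(X',X)=\Phi(X)+\nabla\Phi(X)^T(X'-X)-\Phi(X').$$
All entries of the states defined below lie in $[0,1/20]$. On this range $\phi'\ge p/2$, and Taylor's formula gives
$$0.9\gamma\|X'-X\|^2\le D(X',X)\le\gamma\|X'-X\|^2. \tag{3.1}$$

Fix integers $M\ge2$ and $h\ge1$, and put $W=4M$. For $l=1,\dots,h$ let
$$R_l=\frac p{160M}(9M)^{(l-h)/2},\qquad\theta_l=R_l\sin\frac\pi W,\qquad E_l=8\gamma\theta_l^2.$$
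Then $R_l/(2M)\le\theta_l\le R_l/M$ and $E_{l+1}=9ME_l$.

For an integer $u$, read modulo $W$, let $\alpha_u=2\pi u/W$ and let $e_u$ be the corresponding unit vector of $R^W$. Define
$$c_l(u)=R_l(1+\cos\alpha_u,\ 1-\cos\alpha_u,\ 1+\sin\alpha_u,\ 1-\sin\alpha_u),$$
$$X_l(u)=(\tau_{l,u}e_u,\ c_l(u))\in R^{W+4}.$$
The numbers $\tau_{l,u}\in[0.2\theta_l,0.4\theta_l]$ will be chosen in Lemma 3.1. For $0\le k<M^h$, put $k_l=\lfloor k/M^{l-1}\rfloor$ and define the state
$$\bar x^k=(X_1(k_1),\dots,X_h(k_h)).$$
Finally, set
$$\beta_l(u)=D(X_l(u+1),X_l(u))+\begin{cases}E_1/20,&l=1,\\0,&l>1,\end{cases}\qquad V(k)=\sum_{l=1}^h\sum_{u=0}^{k_l-1}\beta_l(u).$$

We have $\|c_l(u+\delta)-c_l(u)\|^2=8R_l^2\sin^2(\pi\delta/W)$. Moreover,
$$\sin^2(\pi\delta/W)\ge1.5\,\delta\sin^2(\pi/W)\qquad\text{for integers }2\le\delta\le2M.$$
For $\delta=2,3$ this follows from the multiple-angle formulas and $W\ge8$. For $\delta\ge4$ it follows from $\sin(\pi\delta/W)\ge2\delta/W$. Hence (3.1) gives
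$$0.9E_l\le\beta_l(u)\le1.1E_l,\qquad D(X_l(u+\delta),X_l(u))\ge1.35\,\delta E_l\quad(2\le\delta\le2M). \tag{3.2}$$

**Lemma 3.1.** *The numbers $\tau_{l,u}$ can be chosen so that $\Phi(\bar x^k)+V(k)$ is independent of $k$, and so that $\Phi(X_l(u))$ varies by at most $6R_l^2$ as $u$ varies.*

**Proof** Let $\bar\beta_l$ be the mean of $\beta_l$ over a period. Define the $W$-periodic functions
$$V_j(u)=\sum_{i=0}^{u-1}(\beta_j(i)-\bar\beta_j)+(u\bmod M)\sum_{l\le j}M^{j-l}\bar\beta_l.$$
Since $k_l=\sum_{j\ge l}M^{j-l}(k_j\bmod M)$, we have $V(k)=\sum_jV_j(k_j)$. By (3.2),
$$|V_j(u)|\le4.4ME_j+1.1\cdot\tfrac98ME_j\le6ME_j\le3R_j^2.$$
Also $0\le4pR_l-\Phi(c_l(u))\le\gamma\|c_l(u)\|^2\le R_l^2$.

Given $\tau$ in the box $\prod_{l,u}[0.2\theta_l,0.4\theta_l]$, define $\tau'$ by
$$\phi(\tau'_{l,u})=\phi(0.3\theta_l)+4pR_l-\Phi(c_l(u))-V_l(u).$$
The right side differs from $\phi(0.3\theta_l)$ by at most $4R_l^2\le(p/2)(0.1\theta_l)$. So $\tau\mapsto\tau'$ is a continuous map of the box into itself, and it has a fixed point by Brouwer's theorem. At a fixed point, $\Phi(X_l(u))+V_l(u)$ does not depend on $u$. Both claims follow. □

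We fix this choice of $\tau$.

**Lemma 3.2.** *Let $0\le k\le M^h-2$ and $w=\nabla\Phi(\bar x^k)$. Then $k'=k+1$ is the unique minimizer of $w^T\bar x^{k'}$ over $0\le k'<M^h$.*

**Proof** By Lemma 3.1,
$$w^T(\bar x^{k'}-\bar x^k)=D(\bar x^{k'},\bar x^k)-V(k')+V(k).$$
This is nonnegative for $k'\le k$. For $k'>k$, put $\delta_l=k'_l-k_l$, so that $\delta_1\ge\dots\ge\delta_h\ge0$ and $\delta_h<M$. The expression then equals $\sum_lT_l$, where
$$T_l=D(X_l(k_l+\delta_l),X_l(k_l))-\sum_{u=k_l}^{k_l+\delta_l-1}\beta_l(u).$$
If $l>1$ and $\delta_l\le1$, then $T_l=0$. Hence the sum is $-E_1/20$ for $k'=k+1$.

Let $k'\ge k+2$, and let $j$ be the smallest index with $\delta_j\le2M$. Then $\delta_j\ge2$, because either $j=1$ or $\delta_{j-1}>2M$. By (3.2), $T_j\ge\delta_jE_j/4$, and $T_l\ge0$ for $l>j$.

For $l<j$ we have $\delta_l\le M^{j-l}(\delta_j+1)\le1.5M^{j-l}\delta_j$. Thus
$$T_l\ge-1.1\delta_lE_l\ge-1.65\cdot9^{l-j}\delta_jE_j.$$
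It follows that $\sum_lT_l\ge(1/4-1.65/8)\delta_jE_j>0$. □

We next describe the states by linear equations. Form a directed network with a source, nodes $(l,i)$ for $1\le l<h$ and $0\le i\le3$, and a sink $(h,0)$. Its arcs are the pairs $(l,u)$, with $0\le u<W$ for $l<h$ and $0\le u<M$ for $l=h$. Arc $(l,u)$ starts at the source if $l=1$, and at node $(l-1,\,u\bmod4)$ otherwise. It ends at node $(l,\lfloor u/M\rfloor)$.

Along a path from the source to the sink we have
$$u_l=M(u_{l+1}\bmod4)+(u_l\bmod M),\qquad l<h.$$
So a path is determined by its digits $u_l\bmod M$. The paths are therefore exactly those given by $u_l=k_l\bmod W$, for $0\le k<M^h$.

Delete the coordinates $e_u$ with $u\ge M$ from block $h$; they vanish in every state. A vector $x$ now has one coordinate $x_{l,u}$ for each arc, and four more coordinates in each block. Let $\hat Ax=\hat b$ express the following conditions:

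- The numbers $\chi_{l,u}=x_{l,u}/\tau_{l,u}$ form a unit flow from the source to the sink, with no sign restriction.
- The last four coordinates of block $l$ equal $\sum_u\chi_{l,u}c_l(u)$.

These are $8h-3$ equations in at most $4h(M+1)$ variables, and every state satisfies them.

**Lemma 3.3.** *With $k$ and $w$ as in Lemma 3.2, $\bar x^{k+1}$ is the unique minimizer of $\sum_iw_i|x_i|$ subject to $\hat Ax=\hat b$.*

**Proof** Give arc $(l,u)$ the cost $\kappa_{l,u}=\nabla\Phi(X_l(k_l))^TX_l(u)$. The path of state $k'$ then has cost $w^T\bar x^{k'}$.

Up to a term independent of $u$, the cost $\kappa_{l,u}$ equals $\Phi(X_l(u))+D(X_l(u),X_l(k_l))$. By Lemma 3.1 and (3.1), it varies with $u$ by at most $(6+9\gamma)R_l^2\le7.2R_l^2$.

Let $\operatorname{dist}(\cdot)$ be the least cost of a path from the source to a node. Define the reduced costs
$$\bar\kappa_{l,u}=\kappa_{l,u}+\operatorname{dist}(\text{tail})-\operatorname{dist}(\text{head})\ge0.$$
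Each of them is the difference between the costs of two paths through layers $1,\dots,l$. Therefore
$$\bar\kappa_{l,u}\le7.2\sum_{j\le l}R_j^2\le8R_l^2<\frac{pR_l}{10M}\le2w_{l,u}\tau_{l,u}.$$

Let $x$ be feasible, and write $\chi=\chi^+-\chi^-$ in terms of positive and negative parts. Flow conservation gives $w^Tx=\operatorname{dist}(\text{sink})+\sum\bar\kappa_{l,u}\chi_{l,u}$. Consequently
$$\sum_iw_i|x_i|\ge\operatorname{dist}(\text{sink})+\sum\bar\kappa_{l,u}\chi_{l,u}^++\sum(2w_{l,u}\tau_{l,u}-\bar\kappa_{l,u})\chi_{l,u}^-.$$
The state $\bar x^{k+1}$ attains the value $\operatorname{dist}(\text{sink})$, so every minimizer has $\chi\ge0$. A nonnegative unit flow in an acyclic network is a convex combination of paths. Lemma 3.2 now gives uniqueness. □

**Theorem 3.1.** *Let $0<p<1$ and $\lambda,\varepsilon>0$. Let $M\ge2$, $h\ge1$, $m\ge8h$ and $n\ge4h(M+1)$ be integers. Then there are $A\in R^{m\times n}$ of rank at most $8h$, $b\in R^m$ and $x^0$ with $F(x^0)>0$ such that every sequence satisfying (1.3) has*
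$$\Delta_k\ge\frac{\gamma}{64M^2(9M)^h}\,F(x^0)\qquad\text{for }0\le k\le M^h-2. \tag{3.3}$$

**Proof** Take $A=\Lambda\hat A$, $b=\Lambda\hat b$ and $x^0=\bar x^0$. Zero rows and columns can be added afterwards without affecting the iteration.

Let $\Lambda\to\infty$, with arbitrary choices of minimizers in (1.3). We claim that for each $k<M^h$,
$$x^k\to\bar x^k\qquad\text{and}\qquad\|Ax^k-b\|\to0.$$
This is clear for $k=0$. Suppose that it holds for some $k\le M^h-2$. Then $w^k\to w=\nabla\Phi(\bar x^k)>0$, and
$$\Lambda^2\|\hat Ax^{k+1}-\hat b\|^2+\sum_iw_i^k|x_i^{k+1}|\le(w^k)^T\bar x^{k+1}.$$
So $x^{k+1}$ stays bounded, and each of its cluster points solves the problem in Lemma 3.3. Hence $x^{k+1}\to\bar x^{k+1}$. The same inequality then shows that its first term tends to $0$. This proves the claim.

By Lemma 3.1 and (3.2), it follows that
$$\Delta_k\to V(k+1)-V(k)\ge0.9E_1\ge1.8\gamma R_h^2M^{-2}(9M)^{1-h}.$$
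On the other hand,
$$F(x^0)\le p\|\bar x^0\|_1\le4.2p\sum_lR_l\le6pR_h.$$
Since $R_h=p/(160M)$, the limit of $\Delta_k/F(x^0)$ is at least $(2.7/160)\gamma M^{-2}(9M)^{-h}$. As $2.7/160>1/64$, inequality (3.3) holds for all sufficiently large $\Lambda$. □

Let $C_p^*(n,s)$ be the smallest constant for which (1.4) holds for all instances and sequences allowed in Theorem 2.1.

**Corollary 3.1.** *Let $0<p<1$.*

*(1) There is $s_0=s_0(p)$ such that, for $s_0\le s\le n$,*
$$(81n/s)^{s/2000}\le C_p^*(n,s)\le C_p(n,s).$$
*In particular, for fixed rational $p$, $\log C_p^*(n,s)=\Theta(s\log(en/s))$ in this range.*

*(2) For every $\eta>0$ there are arbitrarily large $N$ and instances with $O_\eta(\log N)$ variables on which $\min_{k<N}\Delta_k\ge N^{-1-\eta}F(x^0)>0$.*

**Proof** (1) Take $h=\lfloor s/400\rfloor$ and $M=\lfloor n/(4h)\rfloor-1\ge81n/s$. Choose the minimizers as in Remark 1, so that their supports have size at most $8h\le s$. Summing the square roots in (3.3) and using $M\ge81$, we get
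$$C_p^*(n,s)\ge\frac{\sqrt\gamma}{16M}\Big(\frac M9\Big)^{h/2}\ge\frac{\sqrt\gamma}{16}M^{h/4-1}.$$
For large $s$ this is at least $M^{s/2000}$. The upper bound is Theorem 2.1.

(2) Fix $M$ with $M^{\eta/2}\ge9$, put $N=M^h-1$, and take $h$ large in (3.3). □

**Remark 2.** Part (2) shows that the exponent in the first bound of (2.14) cannot be improved with a constant polynomial in $n$. The lower bounds concern the decreases $\Delta_k$ and use a nonzero starting point; we do not claim that (2.13) is sharp. For irrational $p$, the two bounds in part (1) have logarithms of the same order when $s=O(\log n)$. Whether the factor $c_p^{s^2}$ can always be replaced by $c_p^s$ remains open.
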